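\documentclass[final]{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\tc}{\widetilde{c}}

\begin{document}

\title[A short proof of two-level convergence]{A Short Proof of Uniform Convergence of a Two-Level Method for High-Order Finite Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the uniform convergence theorem of Lee, Leng and Zhang [arXiv:1204.2586] for the Poisson equation with Lagrange elements of fixed degree. The method consists of an exact correction in the piecewise linear space and one Gauss--Seidel sweep. The proof rests on the Pythagorean theorem and one finite-dimensional inequality on the reference simplex. It yields the exact formula for the convergence rate and a bound that is uniform over shape-regular meshes and orderings of the unknowns. The original statement also contains a stability bound for the $L^2$ projection. Our convergence proof does not need this bound, and we prove it separately for quasi-uniform meshes, the setting of the original argument.
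\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Multigrid methods are among the fastest solvers for discrete elliptic equations, but their algebraic versions tend to lose efficiency as the degree of the finite elements grows. A common remedy, in the spirit of Xu's auxiliary space method~\cite{Xu96}, is to smooth in the high-order space and to compute a correction with linear elements on the same mesh. Shu, Sun and Xu~\cite{SSX} studied this approach for quadratic and cubic elements in 2D; related preconditioners appear in~\cite{Heys,HSY}. Lee, Leng and Zhang~\cite{LLZ} analyzed it for general degree through Griebel's augmented system~\cite{Griebel}. They showed that the squared convergence rate is $1-1/K$ for a variational constant $K$, and their main theorem~\cite[Theorem~4.2]{LLZ} bounds $K$ independently of the mesh size.

There are two established routes to such a result. The first is the two-level theory of Brandt~\cite{Brandt} and Ruge and St\"uben~\cite{RS}; see~\cite{Zikatanov,Notay} for later accounts and~\cite{PFH} for a recent application to high-order elements. One computes the energy removed by a sweep, compares the symmetrized smoother with the diagonal of the stiffness matrix, proves a weak approximation property in the diagonal norm, and combines these by Galerkin orthogonality. This bounds the rate, and a further identity is needed to reach $K$. The second route, taken in~\cite{LLZ}, starts from that identity, which is due to Xu and Zikatanov~\cite{XZ} (see~\cite{LWXZ} for singular systems), and then estimates the coarse and fine parts of a decomposition separately. The identity has since been derived from auxiliary space and additive Schwarz theory~\cite{Chen,Brenner,PX}, and from a nonlinear generalization by Park~\cite{Park}.

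In this paper, we obtain the identity and the bound from two observations. (1) The intermediate errors $e_i$ of an iteration and the tails $r_i$ of a decomposition lie in the same vector space of sequences, on which the Pythagorean theorem telescopes. Applied to $e-tr$, the telescoped equality bounds the convergence rate in one line. (2) If the coarse component is the vertex interpolant, then on each element every tail after the first is given by one of finitely many linear maps that vanish on constants. A single inequality therefore bounds all the terms of $K$, coarse and fine alike. The convergence proof needs no comparison of the smoother with a diagonal matrix, no $L^2$ estimate or inverse inequality, and no auxiliary space lemma. The mesh size does not appear in it.

Several ingredients are borrowed. Telescoping along the errors themselves is classical~\cite{BPWX}. Sequences of arbitrary subspace corrections occur, also under the name of paths, in~\cite{Park}, where they are treated by reordering sums and completing a square. Splitting off the vertex interpolant element by element goes back to the two-level hierarchical methods of~\cite{BD,AG}, and the restriction of a tail to the support of a basis function is used in~\cite{LLZ}. Our contribution is the shorter argument, in particular the use of $e-tr$, which we have not seen elsewhere. We claim no novelty for the theorems.

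We write $\|\cdot\|_{0,\omega}$, $\|\cdot\|_{1,\omega}$ and $|\cdot|_{1,\omega}$ for the $L^2$ norm, the $H^1$ norm and the $H^1$ seminorm on $\omega$, and omit $\omega$ when it is the whole domain. Induced operator norms carry the same symbols. The relation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on the dimension, the polynomial degree and the shape-regularity constant, unless stated otherwise.

We describe the method in \S\ref{sec:algorithm}. In \S\ref{sec:augmented} we translate the notation of~\cite{LLZ} into finite element functions, and in \S\ref{sec:proof} we give the proof.

\section{The two-level algorithm}\label{sec:algorithm}

Let $\Omega\subset\mathbb{R}^d$ be a bounded polyhedral domain with a conforming simplicial mesh $\mathcal{T}_h$. Each $T\in\mathcal{T}_h$ is the image of a fixed reference simplex $\widehat T$ under an affine map with matrix $B_T$. We always assume that the mesh is shape-regular, that is,
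\begin{equation}\label{shape}
\|B_T\|\,\|B_T^{-1}\|\le\sigma\qquad\forall\,T\in\mathcal{T}_h
\end{equation}
in the spectral norm. The mesh is quasi-uniform if, in addition, all element diameters are comparable to the largest one, $h$.

Fix $k\ge2$. Let $V_h$ and $V_H$ consist of the continuous piecewise polynomials of degree at most $k$ and at most $1$, respectively, that vanish on $\partial\Omega$. The discrete Poisson problem asks for $u_h\in V_h$ with
\[
a(u_h,v):=\int_\Omega\nabla u_h\cdot\nabla v\,dx=\langle f,v\rangle\qquad\forall\,v\in V_h.
\]
Number the interior Lagrange nodes $x_1,\ldots,x_n$ ($n\ge1$) in any order, and let $\phi_1,\ldots,\phi_n$ be the nodal basis of $V_h$. Each element has $m=\binom{k+d}{d}$ Lagrange nodes. Put
\[
V_0=V_H,\qquad V_i={\rm span}\{\phi_i\}\quad(1\le i\le n),
\]
and let $P_i:V_h\to V_i$ be the $a$-orthogonal projection.

\begin{algorithm}[Coarse Correction and Gauss--Seidel Sweep]\label{alg}
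One iteration updates $u\in V_h$ as follows. For $i=0,1,\ldots,n$ in turn, find $w\in V_i$ with
\[
a(w,v)=\langle f,v\rangle-a(u,v)\qquad\forall\,v\in V_i,
\]
and replace $u$ by $u+w$.
\end{algorithm}

Step $i$ applies $I-P_i$ to the error $u_h-u$, so one iteration applies
\[
E=(I-P_n)\cdots(I-P_1)(I-P_0).
\]

\section{The augmented formulation in terms of paths}\label{sec:augmented}

The theorem of~\cite{LLZ} is stated for a singular matrix. This section only changes notation and contains no estimates.

Let $\psi_1,\ldots,\psi_{n_H}$ be the hat functions of $V_H$. On $\V=\mathbb{R}^{n_H+n}$, with the Euclidean product $(\cdot,\cdot)$, define the surjection $\Pi:\V\to V_h$ and the augmented matrix $\A$ by
\[
\Pi\xi=\sum_{j=1}^{n_H}\xi_j\psi_j+\sum_{j=1}^{n}\xi_{n_H+j}\phi_j,
\qquad
(\xi,\eta)_\A:=(\A\xi,\eta)=a(\Pi\xi,\Pi\eta).
\]
Thus $|\xi|_\A=|\Pi\xi|_1$, the null space $\N$ of $\A$ is the kernel of $\Pi$, and $\Pi$ maps $\N^\perp$ bijectively onto $V_h$. Split $\V=\V_0\oplus\cdots\oplus\V_n$, where $\V_0$ holds the first $n_H$ coordinates and $\V_i$, for $i\ge1$, holds coordinate $n_H+i$. Write $\A=\mathcal{D}-\mathcal{L}-\mathcal{L}^T$, with $\mathcal{D}$ block diagonal and $\mathcal{L}$ strictly block lower triangular for this splitting. With $\mathcal{P}_i$ the $\A$-orthogonal projection onto $\V_i$, set
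\[
\mathcal{S}=\mathcal{L}\mathcal{D}^{-1}\mathcal{L}^T,\qquad
\E=(\mathcal{I}-\mathcal{P}_n)\cdots(\mathcal{I}-\mathcal{P}_0).
\]
The constant studied in~\cite{LLZ} is
\begin{equation}\label{Kdef}
K=1+\sup_{0\ne\tu\in\N^\perp}\inf_{\tc\in\N}
\frac{(\mathcal{S}(\tu+\tc),\tu+\tc)}{(\tu,\tu)_\A}.
\end{equation}
As there, $\tu_j$ denotes the component of $\tu+\tc$ in $\V_j$.

A \emph{path} is a sequence $z=(z_0,\ldots,z_{n+1})$ in $V_h$ such that $z_i-z_{i+1}\in V_i$ for $0\le i\le n$. Linear combinations of paths are paths. Let $\Z(v)$ be the set of paths with $z_0=v$ and $z_{n+1}=0$, and define
\[
\alpha(z)=\sum_{i=0}^n|P_iz_i|_1^2,\qquad
\beta(z)=\sum_{i=0}^n|P_iz_{i+1}|_1^2 .
\]

\begin{Lemma}\label{dictionary}
We have $|\E|_\A=|E|_1$. For fixed $\tu\in\N^\perp$, the tails $r_i=\Pi\sum_{j=i}^n\tu_j$ define a bijection $\tc\mapsto r$ from $\N$ onto $\Z(\Pi\tu)$, and
\[
\sum_{i=0}^n\Big|\mathcal{P}_i\sum_{j=i}^n\tu_j\Big|_\A^2=\alpha(r),
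\qquad
(\mathcal{S}(\tu+\tc),\tu+\tc)=\beta(r).
\]
\end{Lemma}

\begin{proof}
The map $\Pi$ takes $\V_i$ bijectively onto $V_i$, so the vectors $\tu+\tc$ correspond to the decompositions $\Pi\tu=\sum_jv_j$ with $v_j\in V_j$. These correspond to $\Z(\Pi\tu)$ through $v_j=r_j-r_{j+1}$. The definition of $\A$ gives $\Pi\mathcal{P}_i=P_i\Pi$, which proves the claims about $\E$ and $\alpha$. Finally, let $\eta=-\mathcal{D}^{-1}\mathcal{L}^T(\tu+\tc)$. Its $i$-th block solves $\A_{ii}\eta_i=\sum_{j>i}\A_{ij}\tu_j$, the Galerkin system for $P_ir_{i+1}$. Hence $(\mathcal{S}(\tu+\tc),\tu+\tc)=(\mathcal{D}\eta,\eta)=\beta(r)$.
\end{proof}

In particular, \eqref{Kdef} reads
\begin{equation}\label{Kpath}
K=1+\sup_{|v|_1=1}\ \inf_{r\in\Z(v)}\beta(r).
\end{equation}
This is finite, since the nodal expansion of $v$ gives a path in $\Z(v)$ that depends linearly on $v$.

\section{Convergence of the two-level method}\label{sec:proof}

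Along any path, $(I-P_i)z_i=(I-P_i)z_{i+1}$. By the Pythagorean theorem,
\[
|z_i|_1^2-|P_iz_i|_1^2=|z_{i+1}|_1^2-|P_iz_{i+1}|_1^2,
\]
and summing over $i$ gives
\begin{equation}\label{balance}
|z_{n+1}|_1^2+\alpha(z)=|z_0|_1^2+\beta(z).
\end{equation}
We first deduce the Xu--Zikatanov identity in the form of~\cite[Theorem~4.1]{LLZ}. The first half of the proof suffices for convergence; the second shows that the bound is exact.

\begin{Theorem}[Convergence Rate Identity]\label{identity}
Algorithm~\ref{alg} satisfies
\[
|\E|_\A^2=|E|_1^2=1-\frac1K.
\]
\end{Theorem}

\begin{proof}
Let $|v|_1=1$. The errors $e_0=v$, $e_{i+1}=(I-P_i)e_i$ form a path from $v$ to $Ev$ with $P_ie_{i+1}=0$. For $r\in\Z(v)$ and $t\in\mathbb{R}$, apply \eqref{balance} to $z=e-tr$ and drop $\alpha(z)\ge0$:
\[
|Ev|_1^2\le(1-t)^2+t^2\beta(r).
\]
By \eqref{Kpath}, the infimum of $\beta(r)$ is at most $K-1$. Taking $t=1/K$ gives $|E|_1^2\le1-1/K$.

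For the reverse inequality, let $E^*=(I-P_0)\cdots(I-P_n)$ be the $a$-adjoint of $E$. The self-adjoint operator $M=I-E^*E$ has smallest eigenvalue $1-|E|_1^2>0$. Given $|v|_1=1$, now let $e$ be the path of errors starting at $w=M^{-1}v$. Sweep back by setting $g_{n+1}=Ew$ and $g_i=(I-P_i)g_{i+1}$. Then $e-g\in\Z(v)$. Since $P_ig_i=0$ and $\beta(e)=0$, two uses of \eqref{balance} give
\[
1+\beta(e-g)=\alpha(e-g)=\alpha(e)=|w|_1^2-|Ew|_1^2=a(v,M^{-1}v)\le\frac{1}{1-|E|_1^2}.
\]
Hence $K\le(1-|E|_1^2)^{-1}$.
\end{proof}

To bound $K$ we need one fact about polynomials. Let $J$ denote linear interpolation at the vertices of each element, and let $P^k(T)$ be the space of polynomials of degree at most $k$ on $T$. For a subset $X$ of the Lagrange nodes of $T$ and $p\in P^k(T)$, let $R_Xp\in P^k(T)$ agree with $p-Jp$ at the nodes in $X$ and vanish at the other nodes.

\begin{Lemma}\label{local}
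There is a constant $\gamma=\gamma(d,k)$ such that, for all such $T$, $X$ and $p$,
\[
|R_Xp|_{1,T}\le\gamma\sigma\,|p|_{1,T}.
\]
\end{Lemma}

\begin{proof}
On $\widehat T$ there are finitely many maps $R_X$. They are linear and vanish on constants, and $|\cdot|_{1,\widehat T}$ is a norm on the finite-dimensional space $P^k(\widehat T)/\mathbb{R}$. So there is one $\gamma$ with
\begin{equation}\label{reference}
\|R_Xp\|_{1,\widehat T}\le\gamma\,|p|_{1,\widehat T}\qquad\mbox{for all $X$ and $p$}.
\end{equation}
The maps $R_X$ commute with the affine change of variables from $\widehat T$ to $T$. Under this change the Jacobians cancel, and the two gradients contribute at most the factors $\|B_T^{-1}\|$ and $\|B_T\|$. Now use \eqref{shape}.
\end{proof}

We can now prove~\cite[Theorem~4.2]{LLZ}. Let $Q_H:V_h\to V_H$ be the $L^2$ projection.

\begin{Theorem}[Uniform Convergence]\label{main}
On every mesh satisfying \eqref{shape}, and for every ordering of the nodes, the constant \eqref{Kdef} satisfies
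\begin{equation}\label{mainbound}
K=\sup_{0\ne\tu\in\N^\perp}\inf_{\tc\in\N}
\frac{\sum_{i=0}^n\big|\mathcal{P}_i\sum_{j=i}^n\tu_j\big|_\A^2}{(\tu,\tu)_\A}
\le1+(m+1)\gamma^2\sigma^2.
\end{equation}
In particular,
\begin{equation}\label{chain}
K\lesssim1\le\sup_{0\ne v\in V_h}\frac{\|v-Q_Hv\|_1}{\|v\|_1}+1.
\end{equation}
If the mesh is quasi-uniform, the right-hand side of \eqref{chain} is also $\lesssim1$, with a constant that depends in addition on the quasi-uniformity.
\end{Theorem}

\begin{proof}
For $r\in\Z(v)$, equation \eqref{balance} reads $\alpha(r)=|v|_1^2+\beta(r)$. With Lemma~\ref{dictionary}, this gives the equality in \eqref{mainbound}.

Given $v\in V_h$, subtract $Jv\in V_H$ and then erase the nodal values one at a time:
\[
r_0=v,\qquad r_i=\sum_{j=i}^n(v-Jv)(x_j)\,\phi_j\quad(1\le i\le n+1).
\]
Since $r_1=v-Jv$, this is a path in $\Z(v)$. For $i\ge1$ we have $r_i|_T=R_X(v|_T)$ with $X=\{x_j\in T:j\ge i\}$, so Lemma~\ref{local} applies to $r_i$ on every element.

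Put $\Omega_0=\overline\Omega$ and $\Omega_i={\rm supp}\,\phi_i$ for $i\ge1$. Each element lies in at most $m+1$ of these sets. For $w\in V_h$, the function $P_iw$ is supported in $\Omega_i$, so $|P_iw|_1^2=a(w,P_iw)\le|w|_{1,\Omega_i}|P_iw|_1$, that is, $|P_iw|_1\le|w|_{1,\Omega_i}$. Therefore
\[
\beta(r)\le\sum_{i=0}^n\sum_{T\subset\Omega_i}|r_{i+1}|_{1,T}^2
\le\gamma^2\sigma^2\sum_{i=0}^n\sum_{T\subset\Omega_i}|v|_{1,T}^2
\le(m+1)\gamma^2\sigma^2|v|_1^2.
\]
By \eqref{Kpath}, this proves \eqref{mainbound} and \eqref{chain}.

The last assertion is standard. On a quasi-uniform mesh, equivalence of norms on $P^k(\widehat T)$ and scaling give $|w|_1\lesssim h^{-1}\|w\|_0$ for $w\in V_h$. Scaling \eqref{reference}, with $X$ the set of all nodes, gives $\|v-Jv\|_0\lesssim h|v|_1$. Hence
\[
|v-Q_Hv|_1\lesssim h^{-1}\|v-Q_Hv\|_0\le h^{-1}\|v-Jv\|_0\lesssim|v|_1.
\]
Together with $\|v-Q_Hv\|_0\le\|v\|_0$, this proves the assertion.
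\end{proof}

\begin{remark}[Mesh Assumptions]\rm
Only shape regularity is stated in~\cite{LLZ}, but the proof there scales all elements by a single $h$ and takes the $H^1$ stability of $Q_H$ as known. We therefore read it as an argument for quasi-uniform meshes, on which Theorem~\ref{main} gives every part of the original statement. The bounds \eqref{mainbound} and \eqref{chain} hold without quasi-uniformity.

The stability of $Q_H$ does not follow from \eqref{shape} alone, at least for $d=1$; compare~\cite{BY}. Divide $\Omega=(-\varepsilon,1)$ at $0$, so that $\sigma=1$ and there is one hat function $\psi$. Let $v=x(1-x)$ on $(0,1)$ and $v=0$ elsewhere. Then $Q_Hv=\psi/(4+4\varepsilon)$ and $|\psi|_1\ge\varepsilon^{-1/2}$, while $\|v\|_1$ does not depend on $\varepsilon$.
\end{remark}

\begin{remark}[Presmoothing]\rm
If Algorithm~\ref{alg} is preceded by a Gauss--Seidel sweep in the reverse order, the error operator becomes $EE^*$. Its norm is $|E|_1^2=1-1/K$, so \eqref{mainbound} covers this symmetric method too.
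\end{remark}

\section{Conclusions}

For Lagrange elements of fixed degree on shape-regular meshes, uniform convergence of the two-level method with an exact coarse solve follows from the equality \eqref{balance} and the reference inequality \eqref{reference}. The same equality identifies the two expressions for $K$ and shows that $1-1/K$ is the exact squared rate. The resulting bound depends only on the dimension, the degree and the shape of the elements.

\end{document}
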